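\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{The shape and the threshold of the $\theta$-balanced cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\theta$-balanced cut of Shao and Yang lets a vertex stay un-partitioned at a price of $\theta$ times its degree. Its value $h_\theta(G)$ rises from $0$ to the balanced cut value $h(G)$. We ask which shapes this curve can take and where it reaches $h(G)$. For Cheeger cut, every concave nondecreasing curve between $0$ and $\theta$ occurs in the limit, and we find the best lower bound on the spectral gap for each curve. On high Cartesian powers $G^n$ of any connected weighted graph only one shape survives: $h_\theta(G^n)=(1+o(1))\min\{\kappa\theta\sqrt n,h(G^n)\}$ uniformly in $\theta$, with an explicit constant $\kappa$. Thus removing both vertices and edges is asymptotically no better than removing only one kind. If the sparsest cut of $G$ in product normalization is a bisection, the exact threshold for $h_\theta(G^n)=h(G^n)$ is $(1+o(1))h(G)/(\kappa\sqrt n)$. Some hypothesis is needed here, since the threshold equals $1$ for all powers of a triangle.
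\end{abstract}

\section{Introduction}

Let $G=(V,E,w,\mu)$ be a finite connected graph with at least two vertices, positive edge weights $w_{ab}$ and positive vertex weights $\mu_a$. Write $d_a=\sum_b w_{ab}$ and $\vol(S)=\sum_{a\in S}\mu_a$, and let $|E(S,T)|$ be the total weight of the edges between $S$ and $T$. For $\theta\in[0,1]$, Shao and Yang \cite{SY} introduced the $\theta$-balanced cut
\begin{equation}\label{eq:def}
h_\theta(G)=\min_{V=V_0\sqcup V_1\sqcup V_2}
\frac{\theta\sum_{a\in V_0}d_a+2|E(V_1,V_2)|}{\sum_{k=1,2}\min\{\vol(V_k),\vol(V_k^c)\}},
\end{equation}
where parts may be empty but none equals $V$. The choices $\mu=d$ and $\mu\equiv1$ correspond to Cheeger cut and Sparsest cut. The curve $\theta\mapsto h_\theta(G)$ is concave and nondecreasing. By \cite{SY} it runs from $h_0(G)=0$ to
\[
h_1(G)=h(G):=\min_{\emptyset\ne S\subsetneq V}\frac{|E(S,S^c)|}{\min\{\vol(S),\vol(S^c)\}}.
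\]
In \cite{SY}, Eq.~\eqref{eq:def} serves to perturb an iterative solver for $h(G)$. The curve is plotted there for the Petersen graph, $C_{10}$ and $K_{10}$, where it becomes flat beyond the threshold
\[
\theta^*(G)=\min\{\theta: h_\theta(G)=h(G)\},
\]
and the working range $\theta\in[0.3,0.8]$ is read from these plots. We ask what is true in general: \emph{which shapes can the curve take, and where is its threshold?}

The first answer concerns arbitrary graphs with $\mu=d$. Every concave nondecreasing $H$ with $0\le H(\theta)\le\theta$ is a limit of such curves. Moreover, the second eigenvalue of the normalized Laplacian satisfies
\begin{equation}\label{eq:cheeger}
\lambda_2(G)\ge\int_0^1\Big(1-\sqrt{1-(\partial_\theta h_\theta(G))^2}\Big)\,d\theta,
\end{equation}
and this is best possible for every $H$ (Theorem~\ref{thm:general}). By Jensen's inequality, Eq.~\eqref{eq:cheeger} contains the Cheeger inequality $\lambda_2\ge1-\sqrt{1-h^2}$ \cite{Chung}. It is a close relative of the evolving set bounds of Morris and Peres \cite{MP} and Montenegro \cite{Mon}, and of the buffered Cheeger inequality of \cite{MMSV}. What we add to these is the closed form in $h_\theta$ and its optimality curve by curve.

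The second answer is the main result. The Cartesian power $G^n$ has vertex set $V^n$ and vertex weights $\prod_i\mu_{x_i}$. Two vertices that differ only in coordinate $i$ are joined with weight $w_{x_iy_i}\prod_{j\ne i}\mu_{x_j}$. For $\mu\equiv1$ this gives Sparsest cut on the usual power, and for $\mu=d$ it gives Cheeger cut multiplied by $n$. Let $\sigma^2$ be the spread constant of Alon, Boppana and Spencer \cite{ABS}: the largest variance, under $\mu/\vol(V)$, of a function on $V$ that changes by at most $1$ along every edge. Put
\[
\kappa=\frac{\sum_a d_a}{\vol(V)\,\sigma\sqrt{2\pi}},\qquad h_\infty=\lim_{n\to\infty}h(G^n).
\]
The limit exists because $h(G^n)$ is nonincreasing. We prove that for every $G$,
\begin{equation}\label{eq:law}
h_\theta(G^n)=(1+o(1))\min\{\kappa\theta\sqrt n,\ h_\infty\}\quad\text{uniformly in }\theta\in(0,1]
\end{equation}
(Theorem~\ref{thm:law}). Whatever the curve of $G$ is, that of $G^n$ thus tends to two line segments.

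The exact threshold is a finer matter. We prove
\begin{equation}\label{eq:threshold}
\theta^*(G^n)=(1+o(1))\frac{h_\infty}{\kappa\sqrt n}
\end{equation}
provided that the infinite power has no Cheeger cut that is an exact bisection and involves infinitely many coordinates (Theorem~\ref{thm:threshold}). This covers the three graphs plotted in \cite{SY}. The proviso cannot be dropped, since $\theta^*(K_3^n)=1$ for all $n$.

The edge and vertex expansion of general products have been estimated separately, up to constant factors \cite{CT,BHT,HT}. The constant $\sigma$ was shown in \cite{ABS} to govern neighborhoods of radius between $\sqrt n$ and $n$, and sets with small edge boundary were studied in \cite{ST}. Sharp bounds for cuts that remove both vertices and edges seem to have been considered only for $G=K_2$. There Kahn and Park \cite{KP} conjectured that
\[
|E(V_1,V_2)|+K\sqrt n\,|V_0|\ge2^{n-1}\quad\text{if }|V_1|=2^{n-1},
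\]
for some constant $K$, and also proposed an exact trade-off. Durcik, Ivanisvili, Roos and Xie \cite{DIRX} proved this with $K=1$. Our Eq.~\eqref{eq:exact} is an inequality of this type for a general factor, with the asymptotically best constant, which for $K_2$ is $\sqrt{\pi/8}$.

A general factor brings a difficulty that the cube does not have. The optimal edge cuts of $G^n$ are not known, and $h_\infty$ may be smaller than $h(G)$, so there is no explicit edge profile on which to run an induction. We instead pass to a limit function on $V^{\mathbb N}$. The cut edges pay for its total variation, the removed vertices pay for its failure to be $\pm1$ valued, and an elementary inequality links the two costs. The Gaussian isoperimetric function is used along a martingale as in \cite{Bob,BM}, and hypercontractivity is used to discard coordinates of small influence as in \cite{Fri}.

Section~\ref{sec:general} treats general graphs and Section~\ref{sec:powers} treats powers. Examples are given in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusions}.

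\section{Curves of general graphs}\label{sec:general}

In this section $\mu=d$ and $\phi(s)=1-\sqrt{1-s^2}$. Call $H:[0,1]\to\mathbb R$ \emph{admissible} if it is concave, nondecreasing and satisfies $0\le H(\theta)\le\theta$. Then $0\le H'\le1$. The curve of every graph is admissible, as one sees by taking $V_1=\emptyset$ and a lightest vertex as $V_0$.

\begin{lemma}\label{lem:sweep}
Let $u:V\to[0,\infty)$ be nonzero, with support of volume at most $\vol(V)/2$. Choose an edge $\{a,b\}$ with probability proportional to $w_{ab}(u_a+u_b)$, and put $Z=|u_a-u_b|/(u_a+u_b)$. Then for all $\alpha,\theta\in[0,1]$,
\[
h_\theta(G)\le\alpha\theta+\E(Z-\alpha)_+,\qquad
\frac{\sum_{\{a,b\}\in E}w_{ab}(\sqrt{u_a}-\sqrt{u_b})^2}{\sum_a d_au_a}=\E\phi(Z).
\]
\end{lemma}

\begin{proof}
Let $U=\sum_ad_au_a=\sum_{\{a,b\}\in E}w_{ab}(u_a+u_b)$. For $t>0$ take $V_1=\{(1-\alpha)u>t\}$ and $V_2=\{(1+\alpha)u\le t\}$. Since $V_1\subseteq V_2^c$ lie in the support of $u$,
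\[
h_\theta(G)\big(\vol(V_1)+\vol(V_2^c)\big)\le\theta\,\vol(V_0)+2|E(V_1,V_2)|.
\]
This also holds when $V_2=V$. An edge belongs to $E(V_1,V_2)$ for a set of $t$ of length $(|u_a-u_b|-\alpha(u_a+u_b))_+$. Integrating in $t$ therefore gives
\[
2Uh_\theta(G)\le2U\alpha\theta+2U\,\E(Z-\alpha)_+.
\]
The second formula follows from $(u_a+u_b)\phi(Z)=(\sqrt{u_a}-\sqrt{u_b})^2$.
\end{proof}

\begin{theorem}[possible curves and their spectral gaps]\label{thm:general}
Eq.~\eqref{eq:cheeger} holds for every $G$. Conversely, for every admissible $H$ there are graphs $G_k$ with $h_\theta(G_k)\to H(\theta)$ uniformly and $\lambda_2(G_k)\to\int_0^1\phi(H')\,d\theta$.
\end{theorem}

\begin{proof}
Let $H(\theta)=h_\theta(G)$. Let $\sqrt u$ be the positive part of a second eigenfunction, with the sign chosen so that its support has at most half the volume. Its Rayleigh quotient is at most $\lambda_2$ \cite[Ch.~2]{Chung}. By concavity and Lemma~\ref{lem:sweep},
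\[
\int_0^1(H'-\alpha)_+\,d\theta=\max_\theta\,(H(\theta)-\alpha\theta)\le\E(Z-\alpha)_+.
\]
We have $\phi(s)=\int_0^1(s-\alpha)_+\phi''(\alpha)\,d\alpha$ and $\phi''\ge0$. Hence $\int\phi(H')\le\E\phi(Z)\le\lambda_2$.

For the converse we approximate $H'$ in $L^1$. We may thus assume that $H$ is piecewise linear, with distinct slopes $s_j=(R^{\ell_j}-1)/(R^{\ell_j}+1)$ on intervals of lengths $q_j$, where $R>1$ and the $\ell_j$ are positive integers. On $\mathbb Z$, join $x$ to $x+\ell_j$ by an edge of type $j$ and weight $q_jR^x(1+s_j)/2$. The edge from $x$ to $x-\ell_j$ then has weight $q_jR^x(1-s_j)/2$, so $d_x=R^x$. Merge all vertices outside $\{1,\dots,L\}$ into one vertex $o$, delete the loops, and join $o$ to a new vertex $o'$ with weight $W$. We let $W\to\infty$ and then $L\to\infty$.

\emph{Lower bound on $h_\theta$.} Fix $\theta>0$ and a partition. If $o$ and $o'$ lie in different parts, the ratio in Eq.~\eqref{eq:def} tends to $\theta$ or $1$ as $W\to\infty$. If both lie in $V_0$, it tends to infinity. Otherwise we may assume $o,o'\in V_2$. View $F=2\cdot1_{V_1}+1_{V_0}$ as a finitely supported function on $\mathbb Z$. For large $W$ the denominator is $D=\sum_xR^xF(x)$. Let $E_j$ be the weight of the edges of type $j$ between $V_1$ and $V_2$. Summation by parts gives
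\[
q_js_jD=\sum_xw_{x,x+\ell_j}\big(F(x)-F(x+\ell_j)\big)\le q_j\vol(V_0)+2E_j.
\]
Multiply by the fraction of the $j$th interval that lies in $[0,\theta]$ and sum over $j$. This yields $H(\theta)D\le\theta\,\vol(V_0)+2|E(V_1,V_2)|$.

\emph{Upper bounds.} Apply Lemma~\ref{lem:sweep} with $u_x=R^{-x}$ on $\{1,\dots,L\}$ and $u_o=u_{o'}=0$. Here $d_xu_x=1$, and $Z=s_j$ on every edge of type $j$ inside $\{1,\dots,L\}$. Thus $\Prob(Z=s_j)=q_j+O(1/L)$. Taking for $\alpha$ a slope of $H$ at $\theta$, we get $h_\theta\le H(\theta)+O(1/L)$. The relative volume of the support of $u$ vanishes as $W\to\infty$, so the test function $\sqrt u$ gives
\[
\limsup_{W\to\infty}\lambda_2\le\sum_jq_j\phi(s_j)+O(1/L).
\]

The curves are concave and $1$-Lipschitz, so they converge uniformly and their derivatives converge almost everywhere. Eq.~\eqref{eq:cheeger} then gives the matching lower bound on $\lambda_2$.
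\end{proof}

Jensen's inequality on $[0,\theta]$ turns Eq.~\eqref{eq:cheeger} into $h_\theta(G)\le\sqrt{\lambda_2(2\theta-\lambda_2)}$ for $\theta\ge\lambda_2$. The curves $H(t)=s\min\{t,\theta\}$ show that this is sharp as well.

\section{Curves of Cartesian powers}\label{sec:powers}

From now on $G$ is fixed and $\mu$ is arbitrary. The letter $C$ denotes positive constants that depend only on $G$. Rescaling $w$ and $\mu$ multiplies $h_\theta(G^n)$, $h_\infty$ and $\kappa$ by the same factor. We may therefore assume $\sum_a\mu_a=\sum_ad_a=1$, so that $\kappa=1/(\sigma\sqrt{2\pi})$.

Let $X$ have law $\mu^{\otimes n}$. Independently choose an ordered pair $(a,b)$ with probability $w_{ab}$. Let $X^i$ and $Y^i$ be obtained from $X$ by replacing its $i$th coordinate by $a$ and by $b$, respectively. We encode a partition of $V^n$ by the ternary function $f=1_{V_1}-1_{V_2}$ and put
\begin{gather*}
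m=\E f(X),\qquad z=\Prob(f(X)=0),\qquad
\tilde z=\E\Big[1_{\{f(X)=0\}}\frac1n\sum_i\frac{d_{X_i}}{\mu_{X_i}}\Big],\\
e_i=\Prob\big(f(X^i)f(Y^i)=-1\big),\qquad e=\sum_ie_i,\qquad e_{\max}=\max_ie_i.
\end{gather*}
Then Eq.~\eqref{eq:def} becomes
\begin{equation}\label{eq:ratio}
h_\theta(G^n)=\min_{\text{nonconstant ternary }f}\ \frac{\theta n\tilde z+e}{1-\max\{z,|m|\}}.
\end{equation}
The average in the definition of $\tilde z$ has mean $1$ and lies in $[1/C,C]$. With Hoeffding's inequality this gives
\begin{equation}\label{eq:zz}
z\le C\tilde z,\qquad|\tilde z-z|\le n^{-1/4}z+C\exp(-\sqrt n/C).
\end{equation}

We quote two standard results.
\begin{itemize}
\item \emph{Hypercontractivity} \cite[Ch.~10]{OD}. There is a nonincreasing $\gamma:[0,1)\to(0,1]$, depending only on $\mu$, with the following property. If $S$ contains each index independently with probability $\rho$, then every $\psi:V^n\to[0,1]$ satisfies
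\begin{equation}\label{eq:hyper}
\E\Big[\big(\E[\psi(X)\mid S,X_S]\big)^2\Big]\le(\E\psi)^{1+\gamma(\rho)}.
\end{equation}
Indeed, the left side is $\|T_{\sqrt\rho}\psi\|_2^2$ for the noise operator $T$, and this is at most $\|\psi\|_r^2$ for some $r=r(\rho,\mu)<2$. We set $\omega(t)=\int_0^1t^{\gamma(\rho)}d\rho$. This function is increasing and tends to $0$ as $t\to0$.

\item \emph{The $L^1$ Berry--Esseen theorem} \cite[Ch.~4]{CGS}. Let $Y=\sum_iY_i$ have variance $1$, with independent centered summands, and let $\mathcal N$ be standard normal. Then $|\E\ell(Y)-\E\ell(\mathcal N)|\le\sum_i\E|Y_i|^3$ for every $1$-Lipschitz $\ell$.
\end{itemize}

The Gaussian isoperimetric function is
\[
\I(t)=\inf_{c\in\mathbb R}\{\E(\mathcal N-c)_++ct\},\qquad t\in[0,1].
\]
It is concave and symmetric about $1/2$, with $\I(0)=0$, $\I(1/2)=1/\sqrt{2\pi}$ and $\I\,\I''=-1$. It also satisfies
\begin{equation}\label{eq:parabola}
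\sqrt{2\pi}\,\I(t)\ge4t(1-t).
\end{equation}
To see this, note that the difference of the two sides vanishes at $0$ and has a double zero at $1/2$. On $(0,1/2]$ its second derivative increases from $-\infty$ to $8-2\pi>0$. So it is first concave and then convex, and hence nonnegative.

\subsection{Revealing the coordinates}

Fix a ternary $f$ and a uniformly random ordering $i_1,\dots,i_n$ of the coordinates, independent of $X$. Let $\F_k$ be generated by $i_1,X_{i_1},\dots,i_k,X_{i_k}$, and let $\G_k$ be generated by $\F_k$ and $i_{k+1}$. With $p=(1+f)/2$, define
\[
p_k=\E[p(X)\mid\F_k],\qquad z_k=\Prob(f(X)=0\mid\F_k),\qquad v_k=\Var(p_{k+1}\mid\G_k)^{1/2}.
\]
Note that $\E[p_{k+1}\mid\G_k]=p_k$ and $\E[z_{k+1}\mid\G_k]=z_k$.

\begin{lemma}\label{lem:steps}
There are random variables $\xi_k\ge0$ with $\sum_k\E\xi_k^2\le C(z+e\,\omega(e_{\max}))$ such that, for $0\le k<n$,
\begin{equation}\label{eq:steps}
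v_k\le\sigma z_k+\xi_k,\qquad
\E[v_k\mid\F_k]\le\frac{\I(p_k)}{\sqrt{n-k}}+\frac C{n-k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_i(x)=\Prob(f(X^i)f(Y^i)=-1\mid X=x)$. This function does not depend on $x_i$ and has mean $e_i$. If $x,y$ are adjacent in direction $i$, then
\[
|p(x)-p(y)|\le\tfrac12\big(1_{\{f(x)=0\}}+1_{\{f(y)=0\}}\big)+C\psi_i(x).
\]
Condition on $\G_k$ and put $i=i_{k+1}$, so that $p_{k+1}$ and $z_{k+1}$ are functions of $X_i\in V$. Let $\eta_k=\E[\psi_i(X)\mid\G_k]$ and $\zeta_k=\Var(z_{k+1}\mid\G_k)^{1/2}$. Since $V$ is finite, $z_{k+1}\le z_k+C\zeta_k$ at every point of $V$. Averaging the last display over the other unrevealed coordinates shows that $p_{k+1}$ changes by at most $z_k+C(\zeta_k+\eta_k)$ along each edge of $G$. The definition of $\sigma$ now gives the first bound, with $\xi_k=C(\zeta_k+\eta_k)$.

Orthogonality of martingale increments gives $\sum_k\E\zeta_k^2=z(1-z)$. The set of indices preceding a given $i$ is a $\rho$-random subset of the other indices, with $\rho$ uniform on $[0,1]$. Hence Eq.~\eqref{eq:hyper} gives $\sum_k\E\eta_k^2\le\sum_ie_i\,\omega(e_i)\le e\,\omega(e_{\max})$.

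For the second bound, condition on $\F_k$ and let $r=n-k$. For each unrevealed $i$, choose $g_i:V\to\mathbb R$ of mean $0$ and variance $1$ such that $\E[p(X)g_i(X_i)]$ is the standard deviation of $\E[p(X)\mid X_i]$. Then $|g_i|\le C$. With $Y=r^{-1/2}\sum_ig_i(X_i)$ we have, for all real $c$,
\[
\sqrt r\,\E v_k=\E[p(X)Y]\le\E(Y-c)_++cp_k\le\E(\mathcal N-c)_++cp_k+C/\sqrt r.
\]
It remains to take the infimum over $c$.
\end{proof}

We draw two consequences. The first says that very unbalanced cuts are far from optimal.

\begin{lemma}\label{lem:small}
For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all large $n$, every ternary $f$ with $1-|m|\le\delta$ satisfies $1-|m|\le\varepsilon(e+\sqrt n\,z)$.
\end{lemma}

\begin{proof}
Assume $m\le0$ and put $t=\E p=(1-|m|)/2$. Then $\E p^2\ge t/2$ and $e_{\max}\le Ct$. Fix $\rho\in(0,1)$ and let $k_0=\lfloor\rho n\rfloor$. The sequence $\E p_k^2$ is nondecreasing, and for large $n$ a $\rho$-random set has at least $k_0$ elements with probability at least $1/3$. Thus Eq.~\eqref{eq:hyper} gives $\E p_{k_0}^2\le3t^{1+\gamma(\rho)}$.

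By Eq.~\eqref{eq:steps}, $v_k^2\le2\sigma z_kv_k+\xi_k^2$ and $\E[z_kv_k]\le Cz/\sqrt{n-k}$. Therefore
\[
\frac t2\le\E p_{k_0}^2+\sum_{k\ge k_0}\E v_k^2
\le3t^{1+\gamma(\rho)}+Cz\sqrt{(1-\rho)n+1}+Ce\,\omega(Ct).
\]
Choose $\rho$ close to $1$, then $\delta$ small and $n$ large.
\end{proof}

The second says that cut edges are of no use if they are spread over many directions. The removed vertices then bear the whole cost.

\begin{lemma}\label{lem:spread}
For every $\varepsilon>0$ there is $M$ such that, for all large $n$, every ternary $f$ satisfies
\[
1-m^2\le\sqrt n\,z/\kappa+\varepsilon(1+e)+Me_{\max}.
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1/4)$ and let $J(t)=\I(\tau+(1-2\tau)t)$. Then $J$ is smooth and positive on $[0,1]$, with $J\ge\I$ and $-J''=(1-2\tau)^2/J$. Since $|p_{k+1}-p_k|\le Cv_k$, Taylor's formula gives
\[
J(p_k)-\E[J(p_{k+1})\mid\G_k]\le\frac{(1-\tau)v_k^2}{2J(p_k)}+C_\tau v_k^3,
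\]
where $C_\tau$ depends only on $G$ and $\tau$. If $\xi_k\ge\tau v_k$, the right side is at most $C_\tau\xi_k^2$. Otherwise $(1-\tau)v_k\le\sigma z_k$ by Eq.~\eqref{eq:steps}. In both cases
\begin{equation}\label{eq:taylor}
J(p_k)-\E[J(p_{k+1})\mid\G_k]\le\frac{\sigma z_kv_k}{2J(p_k)}+C_\tau(z_kv_k^2+\xi_k^2).
\end{equation}
We take expectations and sum over $k$. By Eq.~\eqref{eq:steps} and $J\ge\I$, the first terms on the right contribute at most
\[
\frac{\sigma z}2\sum_{r=1}^n\Big(\frac1{\sqrt r}+\frac{C_\tau}r\Big)\le\sigma\sqrt n\,z+C_\tau z\log(2n).
\]
Let $K$ be the first $k$ with $z_k>\sqrt z$. The maximal inequality gives $\Prob(K<\infty)\le\sqrt z$. On this event $\E[\sum_{k\ge K}v_k^2\mid\F_K]=\Var(p(X)\mid\F_K)\le1$. Hence
\[
\sum_k\E[z_kv_k^2]\le\sqrt z\sum_k\E v_k^2+\E\sum_{k\ge K}v_k^2\le2\sqrt z.
\]
Finally $\E J(p_n)\le\I(\tau)+z$. Eqs.~\eqref{eq:parabola} and \eqref{eq:taylor} now yield
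\[
\frac{1-m^2}{\sqrt{2\pi}}\le J(p_0)\le\sigma\sqrt n\,z+\I(\tau)+C_\tau\big(z\log(2n)+\sqrt z+e\,\omega(e_{\max})\big).
\]
The lemma is trivial unless $z\le\kappa/\sqrt n$ and $e_{\max}\le1/M$. In that case it follows by choosing $\tau$ small, and then $M$ and $n$ large.
\end{proof}

\subsection{The limit problem}

For $u:V^j\to[-1,1]$ define
\[
\TV(u)=\frac12\sum_{i\le j}\E|u(X^i)-u(Y^i)|.
\]
This equals $e(u)$ when $u$ is $\pm1$ valued. Let $\Var_i$ denote the variance in the $i$th coordinate, and put
\[
\Lambda=\min_{\emptyset\ne S\subsetneq V}\frac{|E(S,S^c)|}{2\,\vol(S)\vol(S^c)}>0.
\]

\begin{lemma}\label{lem:tv}
Let $u:V^j\to[-1,1]$, and let $c$ be a median of $u(X)$. Then
\begin{gather}
\E|u-c|\le\frac{\TV(u)}{h(G^j)},\qquad
1-|\E u|\le\frac{\TV(u)}{h(G^j)}+\E(1-u^2),\label{eq:tv}\\
\TV(u)\ge\Lambda\sum_i\E\Var_i(u)\ge\Lambda\Var(u).\label{eq:es}
\end{gather}
In particular $h_\infty\ge\Lambda$.
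\end{lemma}

\begin{proof}
The first inequality is the classical continuous formulation of the balanced cut \cite{Chung}. It is obtained by integrating the definition of $h(G^j)$ over the sets $\{u>t\}$. The second follows from it, because $|u|,|c|\le1$ give
\[
\E u^2=\E[u(u-c)]+c\,\E u\le\E|u-c|+|\E u|.
\]
For $j=1$, let $X'$ be an independent copy of $X$. Integrating the definition of $\Lambda$ over the same sets gives
\[
\TV(u)\ge\Lambda\,\E|u(X)-u(X')|\ge\tfrac\Lambda2\E(u(X)-u(X'))^2=\Lambda\Var(u).
\]
Applying this in each coordinate and using the Efron--Stein inequality proves Eq.~\eqref{eq:es}. For $\pm1$ valued $u$ we have $\Var(u)\ge1-|\E u|$, so $h(G^j)\ge\Lambda$.
\end{proof}

For a ternary $f$ on $V^n$ and $y\in V^j$, let $f^y$ be the function on $V^{n-j}$ obtained by fixing the first $j$ coordinates to $y$. Write $f_{[j]}(y)=m(f^y)$. Averaging over $y\sim\mu^{\otimes j}$ and using Jensen's inequality, we get
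\begin{equation}\label{eq:restrict}
\E_yz(f^y)=z,\qquad\E_ye_i(f^y)=e_i\ \ (i>j),\qquad\TV(f_{[j]})\le\sum_{i\le j}e_i+Cjz.
\end{equation}

For measurable $u:V^{\mathbb N}\to[-1,1]$, put $u_{[j]}=\E[u\mid X_1,\dots,X_j]$ and $\TV(u)=\sup_j\TV(u_{[j]})$. By martingale convergence, Eq.~\eqref{eq:tv} gives
\begin{equation}\label{eq:limit}
1-|\E u|\le\TV(u)/h_\infty+\E(1-u^2).
\end{equation}
We call $u$ a \emph{Cheeger cut of $G^\infty$} if $|u|=1$ almost surely, $|\E u|<1$, and equality holds in Eq.~\eqref{eq:limit}.

The next lemma bounds the two terms of Eq.~\eqref{eq:limit} separately, by the cut edges and by the removed vertices.

\begin{lemma}\label{lem:compact}
Let $f_n$ be ternary functions on $V^n$, given for infinitely many $n$, with $e(f_n)+\sqrt n\,\tilde z(f_n)$ bounded. After permuting coordinates and passing to a subsequence, the limits $\bar e=\lim e(f_n)$ and $\bar z=\lim\sqrt n\,\tilde z(f_n)$ exist, and there is $u:V^{\mathbb N}\to[-1,1]$ such that $(f_n)_{[j]}\to u_{[j]}$ for all $j\ge0$ and
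\[
\TV(u)\le\bar e,\qquad\E(1-u^2)\le\bar z/\kappa.
\]
\end{lemma}

\begin{proof}
Order the coordinates so that $e_1(f_n)\ge e_2(f_n)\ge\cdots$. By a diagonal argument we may assume that $\bar e$ and $\bar z$ exist, that $e_i(f_n)\to\bar e_i$ for each $i$, and that $(f_n)_{[j]}$ converges for each $j$. The last limits form a bounded martingale, so they equal $u_{[j]}$ for some $u$. We have $\sum_i\bar e_i\le\bar e$, and $\sqrt n\,z(f_n)\to\bar z$ by Eq.~\eqref{eq:zz}. Thus Eq.~\eqref{eq:restrict} gives $\TV(u)\le\bar e$.

Fix $j<L$. For $i>L$ and all $y\in V^j$ we have $e_i(f_n^y)\le C^je_i(f_n)\le C^je(f_n)/L$. Hence
\[
\E_y\,e_{\max}(f_n^y)\le\sum_{j<i\le L}e_i(f_n)+C^je(f_n)/L.
\]
Apply Lemma~\ref{lem:spread} to each $f_n^y$ and average over $y$. Letting $n\to\infty$ and then $L\to\infty$, we obtain
\[
\E(1-u_{[j]}^2)\le\bar z/\kappa+\varepsilon(1+\bar e)+M\sum_{i>j}\bar e_i.
\]
Here $M$ does not depend on $j$. Let $j\to\infty$ and then $\varepsilon\to0$.
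\end{proof}

\subsection{The two-line law}

\begin{theorem}[two-line law]\label{thm:law}
Eq.~\eqref{eq:law} holds for every connected $G=(V,E,w,\mu)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Clearly $h_\theta(G^n)\le h(G^n)\to h_\infty$. Consider the polytope of functions $g$ on $V$ that vanish at a fixed vertex and change by at most $1$ along every edge. The variance is convex, so its maximum $\sigma^2$ is attained at an extreme point $g$. There the edges with $|g(a)-g(b)|=1$ form a connected spanning subgraph, since otherwise a component could be shifted both ways. Thus $g$ is integer valued and takes two consecutive values.

Let $k$ be an integer median of $\sum_ig(X_i)$, and let $f(x)\in\{-1,0,1\}$ be the sign of $\sum_ig(x_i)-k$. Then $e=0$ and $|m|\le z$. The local limit theorem \cite[Ch.~VII]{Pet} gives $z\le(1+o(1))/(\sigma\sqrt{2\pi n})$. By Eqs.~\eqref{eq:ratio} and \eqref{eq:zz}, $h_\theta(G^n)\le(1+o(1))\kappa\theta\sqrt n$.

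\emph{Lower bound.} We claim that for every $\beta>1$ and all large $n$, every ternary $f$ satisfies
\begin{equation}\label{eq:approx}
1-|m|\le\beta\Big(\frac e{h_\infty}+\frac{\sqrt n\,\tilde z}\kappa\Big).
\end{equation}
Suppose that $f_n$ violates this for infinitely many $n$. Then $e+\sqrt n\,z<C(1-|m|)$, so by Lemma~\ref{lem:small} the numbers $1-|m(f_n)|$ stay away from $0$. Lemma~\ref{lem:compact} provides $u$ with $|\E u|<1$. By Eq.~\eqref{eq:limit},
\[
1-|\E u|\ge\beta(\bar e/h_\infty+\bar z/\kappa)\ge\beta(1-|\E u|),
\]
a contradiction. Eq.~\eqref{eq:approx} gives, for all $\theta$ at once,
\[
\theta n\tilde z+e\ge\beta^{-1}\min\{\kappa\theta\sqrt n,h_\infty\}\,(1-|m|).
\]
Since the denominator in Eq.~\eqref{eq:ratio} is at most $1-|m|$, the theorem follows.
\end{proof}

\subsection{The exact threshold}

Theorem~\ref{thm:law} does not determine $\theta^*(G^n)$, because removing a single vertex might still improve the optimum by an exponentially small amount. To exclude this we need Eq.~\eqref{eq:approx} with no loss in the edge term.

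\begin{theorem}[exact threshold]\label{thm:threshold}
Suppose that every Cheeger cut $u$ of $G^\infty$ with $\E u=0$ agrees almost surely with a function of finitely many coordinates. Then for every $\beta>1$ and all large $n$, every ternary $f$ satisfies
\begin{equation}\label{eq:exact}
1-|m|\le\frac e{h(G^n)}+\beta\,\frac{\sqrt n\,\tilde z}\kappa.
\end{equation}
Consequently Eq.~\eqref{eq:threshold} holds.
\end{theorem}

\begin{proof}
Suppose that $f=f_n$ violates Eq.~\eqref{eq:exact} for infinitely many $n$. As before, Lemmas~\ref{lem:small} and \ref{lem:compact} give a limit $u$ with $|\E u|<1$ and
\[
\frac{\bar e}{h_\infty}+\beta\frac{\bar z}\kappa\le1-|\E u|\le\frac{\TV(u)}{h_\infty}+\E(1-u^2)\le\frac{\bar e}{h_\infty}+\frac{\bar z}\kappa.
\]
Hence $\bar z=0$, and $u$ is a Cheeger cut of $G^\infty$.

Write $B(y)=e(f^y)+\sqrt n\,z(f^y)$ for $y\in V^j$. We show that for every $\varepsilon>0$ there is $j$ such that, for large $n$ in the subsequence,
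\begin{equation}\label{eq:cells}
1-|m|\le\frac{\TV(f_{[j]})}{h(G^j)}+\varepsilon\,\E_yB(y).
\end{equation}
\begin{itemize}
\item \textbf{Case 1: $\E u=0$.} By hypothesis $u=u_{[j]}$ for some $j$. Thus $|f_{[j]}(y)|\to1$ for each $y\in V^j$. Lemma~\ref{lem:small}, applied to $f^y$, gives for large $n$
\[
1-f_{[j]}(y)^2\le2(1-|f_{[j]}(y)|)\le\varepsilon B(y).
\]
The second inequality in Eq.~\eqref{eq:tv} now proves Eq.~\eqref{eq:cells}.

\item \textbf{Case 2: $\E u\ne0$.} Changing signs, we may assume $\Prob(u=-1)=\frac12+2\chi$ with $\chi>0$. Let $\delta$ be given by Lemma~\ref{lem:small} for $\chi\varepsilon$. Choose $j$ with $\Prob(u_{[j]}<-1+\delta)\ge\frac12+\chi$. The same bound holds for $f_{[j]}$ when $n$ is large.

Let $c$ be a median of $f_{[j]}$. The event $c\le f_{[j]}(y)<-1+\delta$ has probability at least $\chi$, and on it $1+c\le1-|f_{[j]}(y)|\le\chi\varepsilon B(y)$. Hence $1+c\le\varepsilon\,\E_yB(y)$. Also
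\[
1-|m|\le1+m\le\E|f_{[j]}-c|+(1+c).
\]
The first inequality in Eq.~\eqref{eq:tv} now proves Eq.~\eqref{eq:cells}.
\end{itemize}

Take $\varepsilon\le1/h(G)$. Since $h(G)\ge h(G^j)\ge h(G^n)\ge h_\infty$, Eqs.~\eqref{eq:restrict} and \eqref{eq:cells} give
\[
1-|m|\le\frac e{h(G^n)}+(Cj+\varepsilon\sqrt n)\,z.
\]
Recall that $z\le C\tilde z$. If $\varepsilon$ is small and then $n$ is large, the last term is at most $\sqrt n\,\tilde z/\kappa$. This contradicts the choice of $f$ and proves Eq.~\eqref{eq:exact}.

By Eqs.~\eqref{eq:ratio} and \eqref{eq:exact}, $h_\theta(G^n)=h(G^n)$ once $\theta\ge\beta h(G^n)/(\kappa\sqrt n)$. Conversely, the upper bound in Theorem~\ref{thm:law} at $\theta=\theta^*(G^n)$ gives $h(G^n)\le(1+o(1))\kappa\sqrt n\,\theta^*(G^n)$.
\end{proof}

There is a sufficient condition that can be checked on $G$ itself.

\begin{corollary}\label{cor:bisection}
Suppose that $|E(S,S^c)|/(\vol(S)\vol(S^c))$ is minimized by a set with $\vol(S)=\vol(V)/2$. Then $h_\infty=h(G)$ and Eq.~\eqref{eq:threshold} holds.
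\end{corollary}

\begin{proof}
The hypothesis gives $h(G)\le\Lambda$, so $h_\infty=h(G)=\Lambda$. Let $u$ be a Cheeger cut of $G^\infty$ with mean $0$. Let $u=\sum_Su^{=S}$ be its orthogonal (Hoeffding) decomposition over finite nonempty sets $S\subset\mathbb N$. Applying Eq.~\eqref{eq:es} to each $u_{[j]}$ gives
\[
\sum_S|S|\,\|u^{=S}\|_2^2\le\TV(u)/\Lambda=1=\sum_S\|u^{=S}\|_2^2.
\]
Hence $u$ is a sum of independent terms, one for each coordinate. A sum of two independent nonconstant variables has at least three points in its support. So $u$ depends on one coordinate, and Theorem~\ref{thm:threshold} applies.
\end{proof}

\section{Examples}\label{sec:examples}

We now drop the normalization of Section~\ref{sec:powers}.

\begin{example}
The three graphs plotted in \cite{SY} satisfy the hypothesis of Corollary~\ref{cor:bisection}. This is clear for $C_{10}$ and $K_{10}$. For the Petersen graph, the Laplacian eigenvalue $2$ gives $|E(S,S^c)|\ge|S||S^c|/5$, with equality for a $5$-cycle. All three are $d$-regular, so the threshold is the same for Cheeger cut and Sparsest cut. With $\mu\equiv1$ we have $\sqrt n\,\theta^*(G^n)\to\sqrt{2\pi}\,\sigma h(G)/d$. A finite check over integer valued functions gives $\sigma$, and the results are as follows.
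\[
\begin{array}{|c|c|c|c|}\hline
G&h(G)/d&\sigma&\lim\sqrt n\,\theta^*(G^n)\\\hline
\text{Petersen}&1/3&\sqrt{14}/5&\approx0.625\\
C_{10}&1/5&3/2&\approx0.752\\
K_{10}&5/9&1/2&\approx0.696\\\hline
\end{array}
\]
On high powers of these graphs, the whole range $[0.3,0.8]$ lies beyond the threshold, and every global minimizer there has $V_0=\emptyset$.
\end{example}

\begin{example}
The constant $h_\infty$ in Eq.~\eqref{eq:law} cannot be replaced by $h(G)$. Let $G$ be a single edge of weight $1$ with $\mu=(1/4,3/4)$, so that $h(G)=4$. Separating the heaviest vertex of $G^2$ from the others gives $h_\infty\le(3/2)/(7/16)=24/7$.
\end{example}

\begin{example}
The hypothesis of Theorem~\ref{thm:threshold} cannot be dropped. Let $G=K_3$ on $\{-1,0,1\}$ with unit weights. By Lindsey's theorem \cite{Lin}, lexicographic initial segments have the smallest edge boundary among subsets of $K_3^n$ of a given size. A segment of size $t\le3^{n-1}$ has $2t$ boundary edges in the first direction. A segment of size $3^{n-1}+t'\le3^n/2$ has $2\cdot3^{n-1}$ in that direction and, by induction, at least $2t'$ in the others. Hence $h(K_3^n)\ge2$.

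Let $f(x)$ be the first nonzero coordinate of $x$, with $f(0)=0$. The number $E_n$ of edges between $V_1$ and $V_2$ satisfies $E_n=2\cdot3^{n-1}-1+E_{n-1}$, so $E_n=3^n-1-n$. Therefore
\[
h_\theta(K_3^n)\le\frac{2n\theta+2E_n}{3^n-1}=2-\frac{2n(1-\theta)}{3^n-1}.
\]
Thus $\theta^*(K_3^n)=1$ for every $n$, although the two lines of Eq.~\eqref{eq:law} meet at a point of order $n^{-1/2}$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The curve of the $\theta$-balanced cut can approach any admissible shape, but on high Cartesian powers it consists of two lines. The first comes from a pure vertex separator and the second from a pure edge cut. Under the hypothesis of Theorem~\ref{thm:threshold}, the point where they meet is also, asymptotically, the exact threshold. These statements concern global minimizers, and do not describe the local minimizers reached by the iteration of \cite{SY}.

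Two questions remain open. The proofs use compactness and give no rate, so how fast is the convergence in Eq.~\eqref{eq:law}? The hypothesis of Theorem~\ref{thm:threshold} is only shown to be sufficient, so must $\theta^*(G^n)$ stay away from $0$ whenever it fails?

\end{document}
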